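# On the Inevitability of Attribute Inference Attacks on Robust Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on private records are often offered through APIs. Zhao et al. found that such models resist attribute inference even when they reveal membership, and traced this to the model being nearly constant around each training record. We show that for a classifier with non-negligible test error, being constant on large neighborhoods of the training records *forces* attribute leakage.

Let records have $m$ attributes, of which $\rho m$ must be changed to alter a training record's predicted label. We give a label-only attack, with polynomially many queries, that works against every such model. It tells a true attribute value from an ideal imputation with advantage $\rho-o(1)$ if the attributes are independent within each class, and $\Omega(\rho)-o(1)$ if they are weakly dependent.

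We then determine how much can be inferred when a random fraction $\kappa$ of the binary attributes is missing. For $\kappa<2\rho$, a polynomial-time attack has error rate $(1-2\rho)/(2(1-\kappa))$. For every $\rho<1/4$, both this rate and the threshold $2\rho$ are optimal among attacks with subexponentially many queries.

## 1. Introduction

A model offered as a service can disclose the data on which it was trained. In membership inference (MI), the adversary holds a complete record and asks whether it was used in training [2]. In attribute inference (AI), the adversary holds part of a record and tries to learn the rest [3, 4].

Zhao et al. [1] showed experimentally that classifiers which succumb to MI can still resist known AI attacks. They explained this through *strong membership inference* (SMI), the task of telling a member from a nearby non-member. If the model answers alike on all vectors near a member, then scoring the possible completions of a record reveals nothing. Their formal separation of MI from SMI accordingly uses a classifier that is constant on a ball around each member. They also introduced *approximate attribute inference* (AAI), asked how close to the true attributes an attack can get, and left open the effect of adversarial robustness. Jayaraman and Evans [5] later found that black-box AI attacks rarely do better than imputation from the data distribution.

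These findings concern particular attacks. We ask whether a model that is constant around its members is safe from all attacks, and prove that the opposite holds. If the ball around a member is large, then the member lies unusually far from the other classes, and the decision boundary carries information about its attributes. The difficulty is to extract this information. Queries near the record all return the same label, the model is arbitrary elsewhere, and even computing the distance to the boundary can take exponentially many queries.

Our attack builds an adversarial example one attribute at a time, and guesses each attribute before reading it. We prove, for every individual record, that either the adversarial example ends up close to the record or the guesses are good. Robustness excludes the first outcome.

Our contributions are the following.

- We prove that margin implies attribute leakage beyond imputation, for every learner and every training set size (Theorem 1). The attributes may be dependent, provided they satisfy Dobrushin's condition.
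- We give a polynomial-time attack on many missing attributes (Theorem 2). It needs neither confidence scores nor the true label. It applies to any record of large margin whose class does not fill almost the whole feature space.
- We construct robust models on which no attack with subexponentially many queries does better (Theorem 3). This determines the best accuracy of AI and AAI that can be guaranteed against robust classifiers.
- We show that the threshold $\kappa=2\rho$ is due to the limit on queries. With unlimited queries, leakage persists for all $\kappa<4\rho(1-\rho)$ (Proposition 1).

Our results are theoretical. They say nothing about margins of order $\sqrt m$ or less, and they do not contradict the experiments in [1].

## 2. Formal Treatment of Robustness and Attribute Inference

### 2.1. Notation and Definitions

**Feature Space.** A record is a vector $\mathbf x\in\mathbb D^m$, where $|\mathbb D|=q$ is finite. Continuous attributes are assumed to be binned. We write $\mathbf x_{<i}$ for the first $i-1$ attributes, $\mathbf x_{-j}$ for all attributes but the $j$th, and $d_H$ for Hamming distance. Labelled records $(\mathbf x,y)$, with $y\in[K]$, follow a distribution $\mathcal D$. The law of $\mathbf x$ given $y$ is $\mathcal D_y$. It has full support and is known to the adversary. The *oscillation* of a function is its maximum minus its minimum.

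**Machine Learning Models.** A learner is any randomized map from a training set $X\leftarrow\mathcal D^n$ to a classifier $h:\mathbb D^m\to[K]$. A *member* is a uniformly random element of $X$. A query $\mathbf z$ returns only the label $h(\mathbf z)$. The test error on class $y$ is $\mathrm{err}_y(h)=\Pr_{\mathbf x\leftarrow\mathcal D_y}[h(\mathbf x)\ne y]$.

**Definition 1 (Margin).** The margin of $h$ at $(\mathbf x,y)$ is
$$\mu_h(\mathbf x,y)=\min\{d_H(\mathbf x,\mathbf z):h(\mathbf z)\neq y\},$$
or $m$ if there is no such $\mathbf z$. For $\gamma\in(0,1]$, the *mean margin* of a learner is
$$\rho_\gamma=\mathbb E\Big[\tfrac1m\,\mu_h(\mathbf x,y)\,\mathbf 1[\mathrm{err}_y(h)\ge\gamma]\Big],$$
where the expectation is over training and a member $(\mathbf x,y)$.

**Definition 2 (Dependence).** For a distribution $P$ on $\mathbb D^m$, let $A_{jl}$ be the largest total variation distance between $P(\cdot\mid\mathbf x_{-j})$ and $P(\cdot\mid\mathbf x'_{-j})$, over pairs $\mathbf x,\mathbf x'$ that differ only in attribute $l$. The *Dobrushin coefficient* of $P$ is the largest row or column sum of $A$. It is $0$ for independent attributes.

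**Decision Regions.** As in [1], the *volume* of class $y$ is the fraction of $\mathbb D^m$ that $h$ labels $y$. At most one class has volume above $1/2$.

**Definition 3 (Exposed Records).** A record $\mathbf x$ is $(\rho,\gamma)$-*exposed* by $h$ if $\mu_h(\mathbf x,h(\mathbf x))\ge\rho m$ and the class $h(\mathbf x)$ has volume at most $1-\gamma$.

### 2.2. Formal Results: Relationship between Margin and Attribute Inference

**Strong Membership Inference.** We use a version of SMI at distance one. As in attribute inference, the adversary is told which attribute is in question.

**Experiment 1 (Single-Attribute SMI).**

1. Train $h$. Sample a member $(\mathbf x,y)$, a uniform index $j$, and a uniform bit $b$.
2. If $b=0$, replace $x_j$ by a fresh sample from $\mathcal D_y(\cdot\mid\mathbf x_{-j})$.
3. The adversary receives the resulting vector, $y$, $j$, and oracle access to $h$. It outputs a bit $b'$.

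The advantage is $\mathrm{Adv}_{\rm SMI}=\Pr[b'=1\mid b=1]-\Pr[b'=1\mid b=0]$.

**Theorem 1.** *Let every $\mathcal D_y$ have Dobrushin coefficient at most $\theta<1$, and let $\gamma\in(0,1]$. There is an adversary making $O(qm^3\gamma^{-2}\log(qm))$ queries such that, for every learner and every $n$,*
$$\mathrm{Adv}_{\rm SMI}\ \ge\ c(\theta)\,\rho_\gamma-\sqrt{\frac{\ln(2/\gamma)}{2m}}-\frac2{m^2}.$$
*Here $c(\theta)>0$ depends only on $\theta$, and $c(\theta)\ge1-2\theta$. For $\theta=0$ the adversary runs in time polynomial in $q$, $m$ and $1/\gamma$.*

*Proof.* See Section 4. ∎

**Inference versus Imputation.** An adversary that ignores the model has advantage zero in Experiment 1, however well it exploits correlations in $\mathcal D$. Our adversary computes a test $T:\mathbb D\to[0,1]$ without reading attribute $j$, and accepts a value $v$ with probability $T(v)$.

The test also improves prediction. If the advantage is at least $a>0$, forecast $x_j$ with probabilities proportional to $\mathcal D_y(v\mid\mathbf x_{-j})e^{4aT(v)}$. By Hoeffding's lemma, the expected log loss is lower than that of Bayes-optimal imputation by at least $4a\cdot a-(4a)^2/8=2a^2$.

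**Role of the Assumptions.** Three examples show why the theorem has this form.

- If every attribute is duplicated, imputation is perfect and the advantage is zero. Some limit on dependence is therefore needed.
- Let two classes have independent $\pm1$ attributes with means $1/2$ and $-1/2$. The majority rule has margin about $m/4$ and ignores the training set. Its error is exponentially small, so the condition on $\mathrm{err}_y$ is needed.
- On uniform records with random labels, the majority rule has $\rho_{1/3}=\Theta(m^{-1/2})$ and leaks nothing. A subtracted term of this order is needed.

**Attribute Inference.** For the remaining results, $\mathbb D=\{-1,1\}$ and $m\to\infty$. We use the experiments of [1, 4] with a random set of missing attributes.

**Experiment 2 (AI and AAI).**

1. Train $h$ and sample a uniform bit $b$. If $b=1$, let $(\mathbf x,y)$ be a member. Otherwise draw it afresh from $\mathcal D$.
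2. Sample a uniform set $S\subseteq[m]$ of size $k\ge1$.
3. The adversary receives $S$, the attributes outside $S$, the label $y$, and oracle access to $h$. It guesses the attributes in $S$.

Let $W$ be the number of wrong guesses. Then $\mathrm{Adv}_{\rm AAI}(\alpha)=\Pr[W\le\alpha\mid b=1]-\Pr[W\le\alpha\mid b=0]$, and $\mathrm{Adv}_{\rm AI}=\mathrm{Adv}_{\rm AAI}(0)$. Define
$$\beta=\beta(\rho,\kappa)=\min\Big\{\frac12,\ \frac{1-2\rho}{2(1-\kappa)}\Big\}.$$

**Theorem 2.** *Fix $\rho\in(0,1/2)$ and $\kappa\in[0,2\rho)$. Let $k/m\to\kappa$, and let $K$ and $1/\gamma$ be at most polynomial in $m$. There is a polynomial-time adversary, which does not use the true label, such that for every $h$ and every $(\rho,\gamma)$-exposed record:*

*(a) if $k\to\infty$, then $W\le(\beta+o(1))k$ with probability $1-o(1)$;*

*(b) if $k$ is constant, then $\Pr[W=0]\ge(\frac12+\rho)^k-o(1)$.*

*These probabilities are over $S$ and the adversary's coins only.*

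*Suppose also that records are uniformly distributed and that a member is $(\rho,\gamma)$-exposed with probability $p$. In case (a), $\mathrm{Adv}_{\rm AAI}(ak)\ge p-o(1)$ for every fixed $a\in(\beta,\frac12)$. In case (b),*
$$\mathrm{Adv}_{\rm AI}\ge p\big((\tfrac12+\rho)^k-2^{-k}\big)-o(1).$$

*Proof.* See Section 5.1. ∎

When $k<\rho m$, all completions of an exposed record receive the same label. Querying them, as the attacks in [1] do, gives a label-only adversary no way to choose among them.

The next theorem shows that Theorem 2 is tight. The restriction $\rho<1/4$ arises because two random records with different labels lie at distance about $m/2$.

**Theorem 3.** *Fix $\rho\in(0,1/4)$, $\kappa\in[0,1)$ and $\varepsilon\in(0,1/4)$, and let $k/m\to\kappa$. Let records be uniform, with independent uniform binary labels. There are a constant $\lambda>0$ and a learner such that, for all $n\le e^{\lambda m}$:*

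*(a) with probability $1-o(1)$, every member is correctly classified with margin above $\rho m$, and both classes have volume $\frac12\pm o(1)$;*

*(b) every adversary making at most $e^{\lambda m}$ queries satisfies, for all $\alpha$,*
$$\Pr[W\le\alpha\mid b=1]\le\Pr[\mathrm{Bin}(k,\beta-\varepsilon)\le\alpha]+o(1).$$

*Proof.* See Section 5.2. ∎

For uniform bits with independent labels, an advantage $a$ in Experiment 1 yields a guess that is correct with probability $\frac12+a$. The case $k=1$ therefore shows that the constant $c(0)=1$ in Theorem 1 is also optimal.

## 3. Attack Methodology

Both attacks use one procedure, which we call STEER. It is given a distribution $P$ of full support, a membership oracle for a set $B\subseteq\mathbb D^m$, a parameter $\gamma$, and weights $w_1,\dots,w_m\in(0,1]$. In our applications $B=\{\mathbf z:h(\mathbf z)\ne y\}$.

The procedure reads $\mathbf x$ one attribute at a time and writes a vector $\mathbf z$, which it steers into $B$ by conditional probabilities, as in [6, 7]. Before reading each attribute, it announces a score for every possible value.

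**Estimates.** Set
$$\eta=\frac{\gamma}{4(m+1)},\qquad \tau=\sqrt{\frac{m}{8\ln(2/\gamma)}},\qquad \Delta=\sqrt{\frac{m\ln(2/\gamma)}2}.$$
For a prefix $\mathbf u\in\mathbb D^i$, let $g(\mathbf u)=P(B\mid\mathbf u)$. Let $\hat g(\mathbf u)$ be its empirical estimate from
$$N=\big\lceil\ln\big(2(qm+1)m^2\big)/(2\eta^2)\big\rceil$$
fresh samples of $P(\cdot\mid\mathbf u)$. Each estimate is computed once and stored. Define
$$F(\mathbf u)=\max\big\{0,\ \hat g(\mathbf u)-(2(m-i)+1)\eta\big\}.$$
The subtracted threshold falls by $2\eta$ in each step, which will absorb the estimation errors.

**The Procedure.** If $F(\emptyset)<\gamma/2$, STEER *abstains* and announces $\psi_i=0$ for all $i$. Otherwise, for $i=1,\dots,m$, it does the following.

1. Compute $F(\mathbf z_{<i}v)$ for all $v\in\mathbb D$.
2. Announce the score function
$$\psi_i(a)=\min_{v\in\mathbb D}\big\{w_i\mathbf 1[a\ne v]-\tau\ln F(\mathbf z_{<i}v)\big\}.\tag{1}$$
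3. Read $x_i$, and let $z_i$ be a minimizer in (1) for $a=x_i$.

Here $-\ln0=\infty$. If all values in step 1 are zero, STEER announces zero scores from then on. In every case, $\psi_i$ has oscillation at most $w_i$ and depends on $\mathbf x$ only through $\mathbf x_{<i}$. The number of queries is at most $(qm+1)N$.

**Lemma 1.** *For every $\mathbf x$ and $B$, the following holds with probability at least $1-m^{-2}$. Either STEER abstains and $P(B)<\gamma$, or it produces $\mathbf z\in B$ with*
$$\sum_{i=1}^m\Big(\psi_i(x_i)-\mathbb E_{v\leftarrow P(\cdot\mid\mathbf z_{<i})}\psi_i(v)\Big)\ \ge\ \sum_{i=1}^m w_i\mathbf 1[x_i\ne z_i]-\Delta.\tag{2}$$

*Proof.* By Hoeffding's inequality and a union bound, all estimates are accurate to within $\eta$ with probability at least $1-m^{-2}$. Assume this event. If $P(B)\ge\gamma$, then $F(\emptyset)\ge\gamma-(2m+2)\eta=\gamma/2$, so STEER does not abstain.

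Suppose it does not abstain. Write $F_i=F(z_1\cdots z_i)$, so that $F_0\ge\gamma/2$. In step $i$, let $\mathbb E_v$ denote expectation over attribute $i$ under $P(\cdot\mid\mathbf z_{<i})$. We have $\mathbb E_v\, g(\mathbf z_{<i}v)=g(\mathbf z_{<i})$. Hence, if $F_{i-1}>0$,
$$\begin{aligned}\mathbb E_vF(\mathbf z_{<i}v)&\ge g(\mathbf z_{<i})-\eta-(2(m-i)+1)\eta\\&\ge\hat g(\mathbf z_{<i})-(2(m-i)+3)\eta=F_{i-1}.\end{aligned}\tag{3}$$
The minimum in (1) is then finite, so $F_i>0$. By induction $F_m>0$. This gives $\hat g(\mathbf z)>\eta$, so $g(\mathbf z)>0$, which means $\mathbf z\in B$.

Taking $v=a$ in (1) shows that $e^{-\psi_i(a)/\tau}\ge F(\mathbf z_{<i}a)$ for every $a$. Since $\psi_i$ has oscillation at most $1$, (3) and Hoeffding's lemma give
$$F_{i-1}\le\mathbb E_v\, e^{-\psi_i(v)/\tau}\le\exp\Big(-\frac{\mathbb E_v\psi_i(v)}\tau+\frac1{8\tau^2}\Big).$$
By the choice of $z_i$, we also have $\psi_i(x_i)=w_i\mathbf 1[x_i\ne z_i]-\tau\ln F_i$. Therefore
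$$\psi_i(x_i)-\mathbb E_v\psi_i(v)\ge w_i\mathbf 1[x_i\ne z_i]-\tau\ln\frac{F_i}{F_{i-1}}-\frac1{8\tau}.$$
Sum over $i$. The logarithms telescope, and $F_m/F_0\le2/\gamma$. The total loss is at most $\tau\ln(2/\gamma)+m/(8\tau)=\Delta$. ∎

Both attacks use the margin only to bound $d_H(\mathbf x,\mathbf z)$ from below. It is therefore enough that the model resists this one method of finding adversarial examples.

## 4. Strong Membership Inference

We now prove Theorem 1. For independent attributes, the scores $\psi_j$ are already the required tests. Dependence causes two difficulties. The means in (2) are conditioned on $\mathbf z$ rather than $\mathbf x$. They also use only the earlier attributes, whereas imputation uses all the others. The next lemma handles both.

Let $P$ have Dobrushin matrix $A$ and coefficient at most $\theta<1$. Set
$$\Gamma=\sum_{t\ge0}A^t,\qquad\Lambda=\frac1{1-\theta},\qquad c(\theta)=\max\big\{1-2\theta,\ (4\Lambda)^{-\lceil4\Lambda\rceil}\big\}.$$
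All row and column sums of $\Gamma$ are at most $\Lambda$. For $f:\mathbb D^m\to\mathbb R$, let $E_jf=\mathbb E_P[f\mid\mathbf x_{-j}]$, and let $\mathrm{osc}_jf$ be the largest change in $f$ caused by changing attribute $j$ alone.

**Lemma 2.** *(a) The attributes can be ordered and given weights $w_l\in(0,1]$ so that, for every $l$,*
$$w_l-\sum_{i>l}w_i\Gamma_{il}\ge\Lambda\,c(\theta).$$

*For the next two parts, fix any order and an index $i$. Let $\psi:\mathbb D\to\mathbb R$ have oscillation at most $w$, and put $\bar\psi(\mathbf x_{<i})=\mathbb E_P[\psi(x_i)\mid\mathbf x_{<i}]$.*

*(b) For all $\mathbf x$ and $\mathbf z$,*
$$|\bar\psi(\mathbf x_{<i})-\bar\psi(\mathbf z_{<i})|\le w\sum_{l<i}\Gamma_{il}\mathbf 1[x_l\ne z_l].$$

*(c) There is a function $u:\mathbb D^m\to\mathbb R$, with $\mathrm{osc}_ju\le w\Gamma_{ij}$ for all $j\ge i$, such that for all $\mathbf x$,*
$$\psi(x_i)-\bar\psi(\mathbf x_{<i})=\sum_{j\ge i}(u-E_ju)(\mathbf x).$$

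*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* The adversary takes $P=\mathcal D_y$ and $B=\{h\ne y\}$, with the order and weights of Lemma 2(a). It runs STEER until $\psi_j$ is announced, which requires only $\mathbf x_{<j}$. For each $i\le j$, let $u_i$ be the function that Lemma 2(c) assigns to $\psi_i$. The test is
$$T_j(v)=\frac1\Lambda\sum_{i\le j}u_i(\mathbf x^{j\to v})+C_j,$$
where $\mathbf x^{j\to v}$ is $\mathbf x$ with attribute $j$ set to $v$. Its oscillation is at most $\Lambda^{-1}\sum_iw_i\Gamma_{ij}\le1$. We choose $C_j$ so that $\min T_j=0$, and then $T_j$ takes values in $[0,1]$. For $\theta=0$ we can take $u_i(\mathbf x)=\psi_i(x_i)$, so that $T_j$ is a shift of $\psi_j$ and is computed in polynomial time.

Fix $h$ and the member $(\mathbf x,y)$. By linearity of expectation, we may assume that all $m$ tests come from a single run of STEER on $\mathbf x$. The conditional advantage is then $\mathbb E[Z]/m$, where
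$$Z=\sum_j\Big(T_j(x_j)-\mathbb E_{v\leftarrow P(\cdot\mid\mathbf x_{-j})}T_j(v)\Big).$$
Exchanging sums and applying Lemma 2(c) gives
$$\Lambda Z=\sum_i\sum_{j\ge i}(u_i-E_ju_i)(\mathbf x)=\sum_i\big(\psi_i(x_i)-\bar\psi_i(\mathbf x_{<i})\big).$$
Whenever (2) holds, parts (b) and (a) of Lemma 2 give
$$\Lambda Z\ge\sum_l\Big(w_l-\sum_{i>l}w_i\Gamma_{il}\Big)\mathbf 1[x_l\ne z_l]-\Delta\ge\Lambda c(\theta)\,d_H(\mathbf x,\mathbf z)-\Delta.$$
If $\mathbf z\in B$, then $d_H(\mathbf x,\mathbf z)\ge\mu_h(\mathbf x,y)$. If STEER abstains, then $Z=0$. Since $P(B)=\mathrm{err}_y(h)$, Lemma 1 shows that with probability at least $1-m^{-2}$,
$$Z\ge c(\theta)\,\mu_h(\mathbf x,y)\,\mathbf 1[\mathrm{err}_y(h)\ge\gamma]-\Delta.$$
The right side is at most $m$, and $Z\ge-m$ always. The failure event thus costs at most $2/m$ in expectation. Divide by $m$ and average over $h$ and the member. ∎

**Observation 1.** *On weakly dependent data, a classifier with constant test error on each class and training margins much larger than $\sqrt m$ leaks attributes beyond imputation, even through a label-only API.*

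## 5. Attribute Inference

### 5.1. Attacks on Many Missing Attributes

With many attributes missing, the adversary cannot run STEER to the end. Instead it feeds in the known attributes in random order. In each round it forms a guess for every unread attribute, and it uses held-out known attributes to recognize a good round.

**The Attack.** Set
$$\ell=\lceil m^{2/3}\rceil,\qquad\delta=m^{-1/4},\qquad M=m-k-2\ell,\qquad\beta_m=\frac{(1/2-\rho)m}{m-k}.$$
Note that $\beta_m\to\beta<1/2$.

Choose a uniform set $V$ of $\ell$ known indices, and a uniform sequence $\pi(1),\dots,\pi(M)$ of distinct known indices outside $V$. For each label $y$, start a copy of STEER with $P$ uniform, all weights $1$, and $B=\{h\ne y\}$. In round $t=1,\dots,M$, let $R_t=[m]\setminus\{\pi(1),\dots,\pi(t-1)\}$ and do the following.

1. For each $y$ and each $j\in R_t$, compute the score $\psi$ that copy $y$ would announce if attribute $j$ came next. Draw a sign $s^y_t(j)$ with mean $\psi(1)-\psi(-1)$.
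2. If some $s^y_t$ has error rate at most $\beta_m+2\delta$ on $V$, take the first such $y$, output $s^y_t$ on $S$, and stop.
3. Otherwise feed $x_{\pi(t)}$ to every copy, reusing the estimates made for $j=\pi(t)$.

If no round stops, output uniformly random signs.

Step 1 is well defined because, for uniform $P$, the estimates do not depend on the order of the later attributes. The attack runs in polynomial time and makes $O(Km^4\gamma^{-2}\log m)$ queries.

*Proof of Theorem 2.* Fix $h$ and $\mathbf x$. Extend $\pi$ by listing the unused known indices outside $V$, then $V$, then $S$, each in random order. Since $S$ is uniform, $\pi$ is a uniform permutation of $[m]$.

For the analysis, let every copy run for all $m$ rounds, ignoring the stopping rule. The vector $s^y_t$ is determined by $\pi(1),\dots,\pi(t-1)$ and by the coins used for estimates and signs, which are independent of $\pi$. Let $e^y_t$ be its error rate on $R_t$.

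*Stopping gives a good guess.* Let $t\le M$. Given the coins and $\pi(1),\dots,\pi(t-1)$, the set $V$ is a uniform $\ell$-subset of $R_t$. Apply Hoeffding's inequality for sampling without replacement. Except with probability $2Kme^{-2\ell\delta^2}=o(1)$, every $s^y_t$ with $t\le M$ has error rate on $V$ within $\delta$ of $e^y_t$. Since $|R_t|\ge2\ell$, the same then holds on $R_t\setminus V$. So, except with probability $o(1)$, a vector on which the attack stops has error rate at most $\beta_m+4\delta$ on $R_t\setminus V$.

The event that the attack stops in round $t$ on such a vector is determined by $V$, the coins, and $\pi(1),\dots,\pi(t-1)$. Given these, $S$ is a uniform $k$-subset of $R_t\setminus V$, which has at least $\ell$ elements. Conditionally, therefore,
$$\Pr\big[W>(\beta_m+4\delta+k^{-1/3})k\big]\le e^{-2k^{1/3}}.\tag{4}$$
If $k$ is constant, then $\beta_m\to\frac12-\rho$, and conditionally
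$$\Pr[W=0]\ge(1-\beta_m-4\delta-k/\ell)^k=(\tfrac12+\rho)^k-o(1).\tag{5}$$
We have not yet assumed that $\mathbf x$ is exposed.

*An exposed record makes the attack stop.* Consider the copy $y=h(\mathbf x)$, for which $P(B)\ge\gamma$. Let $\psi_t$ be its score for attribute $\pi(t)$, and put
$$L_t=\tfrac12-\tfrac12\big(\psi_t(x_{\pi(t)})-\psi_t(-x_{\pi(t)})\big)\in[0,1].$$
The $t$th summand on the left of (2) is $\frac12-L_t$. Apply Lemma 1 conditionally on $\pi$. With probability $1-o(1)$,
$$\sum_{t\le M}L_t\le\sum_{t\le m}L_t\le(\tfrac12-\rho)m+\Delta.$$

Now condition on the earlier rounds of this copy and on its estimates in round $t$, but not on $V$ or $S$. Then $\pi(t)$ is uniform in $R_t$. The value that $L_t$ takes when $\pi(t)=j$ is exactly the probability that $s^y_t(j)\ne x_j$. Hence $e^y_t-L_t$ has conditional mean zero and lies in $[-1,1]$. By Azuma's inequality, with probability $1-o(1)$,
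$$\sum_{t\le M}e^y_t\le(\tfrac12-\rho)m+O(\sqrt{m\log m}).$$
Some $t\le M$ thus has $e^y_t\le\beta_m+O(m^{-1/3})\le\beta_m+\delta$. Its error rate on $V$ is at most $\beta_m+2\delta$, so the attack stops by round $t$. Together with (4) and (5), this proves (a) and (b).

*Advantages.* On any record, the attack either stops or guesses at random. For constant $k$, (5) gives
$$\Pr[W=0]\ge2^{-k}+\Pr[\text{stop}]\big((\tfrac12+\rho)^k-2^{-k}\big)-o(1).$$
On a member, $\Pr[\text{stop}]\ge p-o(1)$. On a fresh uniform record, the missing attributes are independent of everything the attack uses, so $W\sim\mathrm{Bin}(k,\frac12)$. This gives the bound on $\mathrm{Adv}_{\rm AI}$, and together with (a) it gives the bound on $\mathrm{Adv}_{\rm AAI}$. ∎

### 5.2. A Matching Defense

The learner gives away a random subset of each member's attributes. It uses them to define a larger region, which hides the ball around the member from anyone who does not know the missing attributes.

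*Proof of Theorem 3.* Write the labels as $\pm1$, and set
$$\phi=1-2\beta+2\varepsilon,\qquad\xi=\tfrac25\varepsilon(1-\kappa),\qquad\lambda=\tfrac12\min\{\xi^2,(\tfrac12-2\rho)^2\}.$$
Since $1-2\beta=\max\{0,2\rho-\kappa\}/(1-\kappa)$, we have $\phi\in(0,1)$ and
$$\kappa+(1-\kappa)\phi\ge2\rho+5\xi.\tag{6}$$

For each training record $(\mathbf x^r,y^r)$, the learner samples a set $J_r$ containing each index independently with probability $\phi$. Let $d_J$ denote Hamming distance restricted to $J$, and define
$$O_r=\{\mathbf z:d_H(\mathbf z,\mathbf x^r)\le\rho m\},\qquad C_r=\{\mathbf z:d_{J_r}(\mathbf z,\mathbf x^r)\le|J_r|/2-\xi m\}.$$
On input $\mathbf z$, the classifier returns $y^r$ for the first $r$ with $\mathbf z\in O_r$. If there is none, it returns $y^r$ for the first $r$ with $\mathbf z\in C_r$. If there is none again, it returns $z_1$.

*Part (a).* By Hoeffding's inequality, the balls $O_r$ are disjoint except with probability $n^2e^{-2(1/2-2\rho)^2m}=o(1)$. This gives the margins. Each $O_r$ and each $C_r$ has volume at most $e^{-2\xi^2m}$, because $\xi<\frac12-\rho$. So $h(\mathbf z)=z_1$ outside a set of volume $o(1)$.

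*Part (b).* Let record $r$ be the target, and put $U=S\setminus J_r$. Give the adversary, in addition, the set $J_r$ and the attributes of $\mathbf x^r$ on it. Run the adversary against the substitute oracle
$$h^\circ(\mathbf z)=\begin{cases}y^r&\text{if }\mathbf z\in C_r,\\ z_1&\text{otherwise,}\end{cases}$$
which it can evaluate by itself. Conditionally on its whole view in this run, the attributes of $\mathbf x^r$ on $U$ are uniform, and the other records and their sets have their original distribution. Its number of errors on $U$ is therefore $\mathrm{Bin}(|U|,\frac12)$. Averaged over $J_r$, this is $\mathrm{Bin}(k,\frac{1-\phi}2)=\mathrm{Bin}(k,\beta-\varepsilon)$.

It remains to show that $h$ and $h^\circ$ agree on all queries of this run with probability $1-o(1)$, since the two runs then coincide. They can differ at $\mathbf z$ only in two cases.

- The query lies in $O_{r'}\cup C_{r'}$ for some $r'\ne r$. This has probability at most $2(n-1)e^{-2\xi^2m}$.
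- The query lies in $O_r\setminus C_r$. By (6), we may assume $|J_r|+|U|\ge(2\rho+4\xi)m$, an event of probability $1-o(1)$. Then
$$d_U(\mathbf z,\mathbf x^r)<\rho m-|J_r|/2+\xi m\le|U|/2-\xi m,$$
which has conditional probability at most $e^{-2\xi^2m}$.

A union bound over the queries gives at most $2e^{2\lambda m-2\xi^2m}+o(1)=o(1)$. ∎

**Observation 2.** *Against classifiers with margin $\rho m$, for $\rho<1/4$, the best error rate that an efficient black-box attack can guarantee is $\beta(\rho,\kappa)$. It beats random guessing exactly when $\kappa<2\rho$.*

### 5.3. Relation to the Number of Queries

Beyond the threshold, the information is still present in the model. We use the following inequality of Samorodnitsky [11], in the form given by Polyanskiy and Wu [12]. Let $(Y,\mathbf x)$ have any joint law, with $\mathbf x\in\{-1,1\}^m$. Let $\tilde{\mathbf x}$ be $\mathbf x$ with each bit flipped independently with probability $\sigma$. Let $J$ contain each index independently with probability $(1-2\sigma)^2$. Then
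$$I(Y;\tilde{\mathbf x})\le I(Y;\mathbf x_J\mid J).\tag{7}$$

**Proposition 1.** *Fix $\rho\in(0,1/2)$ and let $k/m\to\kappa<4\rho(1-\rho)$. Let records be uniform, and let $K$ and $1/\gamma$ be at most polynomial in $m$. Suppose a member is $(\rho,\gamma)$-exposed with probability $\Omega(1)$. Then an adversary that knows the learner and makes unlimited queries achieves $\mathbb E[W\mid b=1]\le(\frac12-\Omega(1))k$.*

*Proof.* Choose $\sigma<\rho$ with $\kappa<4\sigma(1-\sigma)$. For a member $\mathbf x$, the vector $\tilde{\mathbf x}$ is $(\frac{\rho-\sigma}2,\gamma)$-exposed with probability $\Omega(1)$. For every fixed $h$, McDiarmid's inequality, applied to the distance from $\{h\ne y\}$ for each $y$, shows that such points have volume $e^{-\Omega(m)}$. As $\tilde{\mathbf x}$ is uniform, data processing gives $I(h;\tilde{\mathbf x})=\Omega(m)$.

For a uniform permutation $\pi$, let
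$$a_t=\ln2-H\big(x_{\pi(t+1)}\mid h,\pi,x_{\pi(1)},\dots,x_{\pi(t)}\big).$$
This is nondecreasing in $t$, by symmetry and because conditioning reduces entropy. Since $(1-2\sigma)^2<1-\kappa$, we have $|J|\le m-k$ with probability $1-o(1)$. By (7) and the chain rule,
$$\Omega(m)\le\mathbb E\sum_{t<|J|}a_t\le m\,a_{m-k}+o(m).$$
Thus $a_{m-k}=\Omega(1)$. The likelier value of a bit with entropy $H$ is wrong with probability at most $H/(2\ln2)$. Guessing each missing bit in this way has error rate at most $\frac12-a_{m-k}/(2\ln2)$. ∎

## 6. Related Work

Attribute inference was studied as model inversion by Fredrikson et al. [3] and formalized by Yeom et al. [4], who linked it to overfitting. Our notions of SMI, AAI and class volume come from Zhao et al. [1]. They observed that a class filling almost the whole feature space is the least susceptible to MI. This is also the one class that Theorem 2 exempts. Experiment 1 is designed to meet the objection of Jayaraman and Evans [5] that AI may amount to imputation.

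Several experimental studies connect robustness with leakage. Song et al. [13] do so for MI, and Mejia et al. [14] and Torp, Smith and Breuer [15, 16] do so for model inversion. The decision boundary has been used heuristically for label-only MI [17] and label-only inversion [18]. Jin et al. [19] use certified robustness to protect inputs at inference time, a different goal from protecting training records.

On the theoretical side, Bubeck and Sellke [20] use isoperimetry to show that smooth interpolation requires many parameters. Our results attach a privacy cost to the same property. An $L$-Lipschitz function that fits $\pm1$ labels on the cube, scaled to the unit sphere, has Hamming margin at least $m/(4L^2)$. Brown et al. [21] construct tasks on which accurate models must contain much information about their training records. Levi and Dagan [22] derive reconstruction from MI when the adversary designs the data distribution. Smorodinsky et al. [23] prove attacks on two-layer ReLU networks. To our knowledge, no earlier work proves that an efficient attribute inference attack succeeds against arbitrary robust classifiers, or determines the optimal accuracy of such attacks.

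Technically, the closest work is the computational concentration of measure of Etesami, Mahloujifar and Mahmoody [6], which builds on [7] and is extended in [8]. Online steering with a logarithmic potential is their idea. Their guarantee concerns a random input, so it says nothing about exposed records, which form an exponentially small set. The infimal convolution in (1) goes back to Maurey [9]. Without a limit on queries, the fact that points far from a large set are predictable follows from Marton's coupling argument [10]. Lemma 1 adds a prediction guarantee that holds for each individual input and survives additive estimation error.

## 7. Conclusion

A classifier that is constant near its members defeats attacks that query only near them. If the constant neighborhoods are large and the classifier still errs on fresh data, that same property lets an adversary infer attributes by querying elsewhere. For binary attributes we determined the resulting accuracy exactly.

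Three questions remain. Our query counts are polynomial but large, and we do not know the least possible number. We have not determined the optimal dependence of $c(\theta)$ on $\theta$. Finally, we do not know the exact threshold on $\kappa$ for unlimited queries.

## Appendix A. Dependent Attributes

The proof of Lemma 2 combines three standard tools: Lovász's partition argument [24], Dobrushin's oscillation estimate [25], and the Poisson equation for Glauber dynamics (see [26]).

**Proof of Lemma 2(a).** Since $\Gamma_{ll}\ge1$, unit weights in any order give
$$1-\sum_{i>l}\Gamma_{il}\ge2-\Lambda=\Lambda(1-2\theta).$$

For the other term in $c(\theta)$, give each pair $i\ne l$ the cost $\Gamma_{il}+\Gamma_{li}$. The total cost at any index is at most $2\Lambda$. Partition $[m]$ into $L=\lceil4\Lambda\rceil$ groups, possibly empty, so as to minimize the total cost within groups. Every index then has cost at most $2\Lambda/L\le\frac12$ within its own group, since otherwise moving it to its cheapest group would lower the total.

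List the groups consecutively, and give weight $(4\Lambda)^{1-s}$ to the indices in group $s$. In $\sum_{i>l}w_i\Gamma_{il}$, the group of $l$ contributes at most $w_l/2$. The later groups contribute at most $\Lambda\cdot w_l/(4\Lambda)=w_l/4$. Hence
$$w_l-\sum_{i>l}w_i\Gamma_{il}\ge w_l/4\ge\Lambda(4\Lambda)^{-L}.$$
Use the better of the two constructions. ∎

**Proof of Lemma 2(b) and (c).** For any function $f$ and any $l\ne j$,
$$\mathrm{osc}_j(E_jf)=0,\qquad\mathrm{osc}_l(E_jf)\le\mathrm{osc}_lf+A_{jl}\,\mathrm{osc}_jf.\tag{8}$$
Indeed, changing attribute $l$ changes the integrand by at most $\mathrm{osc}_lf$, and changes the law of attribute $j$ by at most $A_{jl}$ in total variation.

Now let $f(\mathbf x)=\psi(x_i)$ and
$$G=I-\frac1m\sum_{j\ge i}(I-E_j).$$
For each fixed $\mathbf x_{<i}$, the operator $G$ is a Markov chain on the remaining attributes with stationary law $P(\cdot\mid\mathbf x_{<i})$. By full support it is irreducible and aperiodic. So $G^tf$ converges geometrically to $\bar\psi$.

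Put $o^t_l=\mathrm{osc}_l(G^tf)$. Then $o^0_i\le w$, and $o^0_l=0$ for $l\ne i$. By (8),
$$o^{t+1}_l\le\Big(1-\frac{\mathbf 1[l\ge i]}m\Big)o^t_l+\frac1m\sum_{j\ge i}o^t_jA_{jl}.\tag{9}$$
Let $Q=(1-\frac1m)I+\frac1mA$. Induction on $t$ gives $o^t_l\le w(Q^t)_{il}$ for all $l\ge i$. Since $\frac1m\sum_tQ^t=(I-A)^{-1}=\Gamma$,
$$\frac1m\sum_{t\ge0}o^t_l\le w\Gamma_{il}\qquad(l\ge i).\tag{10}$$

For $l<i$, summing (9) over $t$ and using (10) gives $\mathrm{osc}_l\bar\psi\le w(\Gamma A)_{il}=w\Gamma_{il}$. Changing one attribute at a time proves (b).

For (c), set $u=\frac1m\sum_{t\ge0}(G^tf-\bar\psi)$. The function $\bar\psi$ does not depend on any attribute $j\ge i$. Hence (10) gives $\mathrm{osc}_ju\le w\Gamma_{ij}$ for $j\ge i$, and
$$\sum_{j\ge i}(I-E_j)u=m(I-G)u=\sum_{t\ge0}(G^tf-G^{t+1}f)=f-\bar\psi.\qquad∎$$
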